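# Generically Normal Fritz John Conditions for Compact Bilevel and Multilevel Programs with Composite Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove a pointwise Fritz John rule for optimistic programs with any number of levels and a compact constraint region. The leader's objective is locally Lipschitz. The other data are locally Lipschitz semialgebraic functions of an inner map of class $C^r$, where $r$ depends only on the dimension and the number of levels. No convexity, constraint qualification, or continuity of value functions is assumed. The multiplier is a distribution with finite support, taken from a cone that depends semialgebraically on finitely many derivatives of the inner map.

The classical value function rule holds at every feasible point with a zero multiplier on the objective. The new rule is normal for an open dense set of inner maps. If the inner map and the leader's objective are $C^\infty$, then after almost every small polynomial perturbation of the former and linear perturbation of the latter, only finitely many points satisfy the rule. Each has a single multiplier, and the multiplier at the optimum is the derivative of the optimal value.

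**Key Words:** Bilevel programming, multilevel programming, necessary conditions, Lagrange multipliers, Kergin interpolation, genericity.

## 1 Introduction

Yezza (Ref. 1, Theorem 3.1) obtained Fritz John conditions for the bilevel problem by expressing the follower's optimality as $f(x,y)-V(x)\le0$, where the value function $V$ is assumed Lipschitz. Theorem 6.1 of that paper states a multilevel version without proof. These conditions exclude no feasible point. Indeed, every feasible point minimizes $f-V$ under the follower's constraints, so Clarke's multiplier rule (Ref. 2) supplies multipliers in which the leader's objective has the coefficient $\lambda^0=0$. This degeneracy was observed by Ye and Zhu (Ref. 3).

Later pointwise rules obtain $\lambda^0=1$ from partial calmness or related hypotheses (Refs. 3–6). For nonconvex followers, the published generic optimality conditions known to us concern two levels and a scalar leader variable (Refs. 7–9). Sequential conditions are studied in Ref. 10, and their limits for convex followers in Ref. 11. Gradient formulas for more levels require smooth single-valued responses or approximations of them (Ref. 12).

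We change the meaning of nontriviality. The usual multipliers are assembled into a signed measure on the strategy space, and this measure is normalized as a functional on polynomials. The degenerate multiplier above then becomes zero, while large multipliers at colliding points converge to derivatives of Dirac masses. Under (H1)–(H2) below, in every dimension and for every number of levels, we obtain three results.

- A pointwise Fritz John rule holds with no hypothesis on the value functions (Theorem 3.1).
- For $C^\infty$ inner map and leader's objective, after almost every small perturbation the rule has $\lambda^0=1$ and leaves finitely many candidates (Theorem 4.1).
- Normality is open and dense, and it makes the inducible set Lipschitz in the data. A unique optimal multiplier is then the derivative of the optimal value, if the leader's objective is $C^1$ and the minimizer is unique (Theorem 5.1).

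Our data may be nonsmooth, but they are not arbitrary Lipschitz functions as in Ref. 1, and we assume compactness. The multiplier cone is defined through the closure of an explicit semialgebraic set; we give no closed formula for it in general. The bounds on its order are not claimed to be sharp.

Several ideas come from elsewhere. Multipliers at rival responses go back to Mirrlees (Ref. 13). Our complementarity error is that of Ref. 14. The path lifting in Section 3 is modeled on Thom's isotopy lemma, and Lemma 4.1 is a variant of the classical estimate behind his $a_f$ condition. Generic finiteness for one-level semialgebraic problems is treated in Ref. 15. Kergin interpolation was used to handle colliding zeros and critical points of random fields in Refs. 16–17.

Section 2 reviews the results we cite. Section 3 proves the necessary conditions and gives examples. Section 4 treats generic problems, and Section 5 the optimal value.

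Let $p\ge2$ and $x=(x_1,\dots,x_p)\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_p}=\mathbb R^N$. Write $x_{<j}=(x_1,\dots,x_{j-1})$ and $x_{\ge j}=(x_j,\dots,x_p)$. Level $j$ has an objective $f_j$ and constraints $g_i\le0$, $i\in I_j$, where the sets $I_j$ are finite and disjoint. The problem is posed in a closed ball $Q$.

**Definition 1.1**

(i) The constraint region of the last level is $S=C_p=\{x\in Q: g_i(x)\le0,\ i\in I_p\}$.

(ii) For $j=p,\dots,2$, put
$$V_j(x_{<j})=\inf\{f_j(x_{<j},z):(x_{<j},z)\in C_j\},$$
$$R_j=\{x\in C_j:f_j(x)=V_j(x_{<j})\},\qquad C_{j-1}=\{x\in R_j:g_i(x)\le0,\ i\in I_{j-1}\}.$$

(iii) The problem (MLPP) is to minimize $f_1$ on the inducible set $C_1$.

(iv) A *local solution* is a point $\bar x\in\operatorname{cl}C_1$ with $f_1(\bar x)\le f_1(x)$ for all $x\in C_1$ near $\bar x$.

The closure in (iv) allows unattained infima. For $p=2$ we have the cooperative bilevel problem. Set
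$$K=\sum_{k=0}^{p-1}(N+1)^k,\qquad r=2K-1 .$$
We assume throughout:

**(H1)** $f_1$ is locally Lipschitz. Moreover, $f_j=\varphi_j\circ D$ for $j\ge2$ and $g_i=\gamma_i\circ D$, where $D:\mathbb R^N\to\mathbb R^q$ is $C^r$ and $\varphi_j,\gamma_i:\mathbb R^q\to\mathbb R$ are locally Lipschitz and semialgebraic.

**(H2)** $S\subset\operatorname{int}Q$.

**Remark 1.1** Hypothesis (H1) covers all $C^r$ data, their finite maxima and minima, and all locally Lipschitz semialgebraic data. Equality constraints are allowed. If the constraints of each level bound that level's variable, a redundant constraint $|x|^2\le\rho^2$ at level $p$ ensures (H2) for a large ball $Q$. Hypothesis (H2) persists under uniformly small changes of $D$ on $Q$.

## 2 Review of Interpolation and Semialgebraic Geometry

We write $\partial$ for Clarke's generalized gradient and $\|\cdot\|_s$ for the norm of $C^s(Q)$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^N\to\mathbb R^q$ of degree at most $r$. Fix Euclidean norms on $\mathcal P$ and its dual $\mathcal P^*$.

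**Proposition 2.1** (Refs. 18–19) For $y_0,\dots,y_s\in\mathbb R^N$ and $\psi$ of class $C^s$, the Kergin polynomial is
$$x\mapsto\sum_{k=0}^s\int_{\Sigma_k}\psi^{(k)}\Big(\sum_{i=0}^kt_iy_i\Big)(x-y_0,\dots,x-y_{k-1})\,dt,$$
where $\Sigma_k$ is the standard simplex, of mass $1/k!$. It agrees with $\psi$ at each $y_i$, and its derivative agrees with that of $\psi$ at each repeated point. It equals $\psi$ if $\psi$ is a polynomial of degree at most $s$.

The formula is jointly continuous on $Q^{s+1}\times C^s(Q)$. It is $C^\infty$ in the points when $\psi$ is $C^\infty$.

We use quantifier elimination, semialgebraic choice and cell decomposition (Ref. 20), together with the following facts.

**Proposition 2.2**

(a) A semialgebraic set has a finite Whitney stratification by semialgebraic $C^\infty$ manifolds (Ref. 20). The transverse intersection of a closed Whitney stratified set with a submanifold is Whitney stratified and locally connected (Ref. 21, Part I, Chapter 1).

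(b) Let finitely many bounded semialgebraic functions $u(s,t)$ be given on $J\times(0,1)$, where $J$ is an open interval. There are a nonempty open interval $J'\subset J$, $\delta>0$ and an integer $n\ge1$ such that each $u(s,t^n)$ extends analytically from $J'\times(0,\delta)$ to $J'\times(-\delta,\delta)$. This is Puiseux's theorem with parameters (Ref. 22).

(c) If $\varphi$ is locally Lipschitz and semialgebraic and $y(\cdot)$ is $C^1$, then for almost every $s$ we have $(\varphi\circ y)'(s)=\langle u,y'(s)\rangle$ for all $u\in\partial\varphi(y(s))$ (Ref. 23, Theorem 5.8).

## 3 Necessary Conditions of Optimality

**Definition 3.1** A *tree* $\mathcal T$ is a finite rooted tree whose vertices have levels $\ell(a)\in\{1,\dots,p\}$. The root $o$ has level 1. Every other vertex $b$ has a higher level than its parent $b^-$. Each vertex has at most $N+1$ children. We put $\sigma_a=(-1)^{\operatorname{depth}(a)}$.

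A *configuration* is a vector $Z=(x^o,(z^b)_{b\ne o})$ with $x^o\in\mathbb R^N$ and $z^b\in\mathbb R^{n_{\ell(b)}+\dots+n_p}$. Its *nodes* are $x^o$ and the points
$$x^b=(x^{b^-}_{<\ell(b)},z^b).$$

Thus $x^b$ is a deviation by player $\ell(b)$ from the play $x^{b^-}$. Its gain is
$$h_b=f_{\ell(b)}(x^{b^-})-f_{\ell(b)}(x^b).$$
There are finitely many trees, each with at most $K$ vertices.

**Definition 3.2** Choose weights $\lambda_b\ge0$ for $b\ne o$, and $\mu_{a,i}\ge0$ for $i\in\bigcup_{j\ge\ell(a)}I_j$. Choose vectors
$$\eta_a\in\sigma_a\Big[\lambda_a\partial\varphi_{\ell(a)}+\sum_{b:\,b^-=a}\lambda_b\partial\varphi_{\ell(b)}+\sum_i\mu_{a,i}\partial\gamma_i\Big](D(x^a)),$$
omitting the first term at the root. The measure $\Lambda=\sum_a\eta_a\delta_{x^a}$ is an *elementary multiplier* of $D$ at $Z$.

Let $(\xi,(\zeta_b)_{b\neq o})$ be the gradient of $Z\mapsto\sum_a\langle\eta_a,D(x^a)\rangle$, with the $\eta_a$ held fixed. We call $\xi$ the *output*. The *error* is
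$$e=\sum_b|\zeta_b|+\sum_b\lambda_b|h_b|+\sum_{a,i}\mu_{a,i}|g_i(x^a)| .$$

For smooth outer functions, $(\xi,(\zeta_b))$ is the gradient of the Lagrangian
$$\sum_{a,i}\sigma_a\mu_{a,i}\,g_i(x^a)+\sum_b\sigma_{b^-}\lambda_bh_b. \tag{1}$$

Call a vector field $v$ *triangular* if each block $v_j$ depends only on $x_1,\dots,x_j$. Moving all nodes along such a field preserves the relations between them. Hence
$$\langle\Lambda,\nabla D\,v\rangle=\langle\xi,v(x^o)\rangle+\sum_b\langle\zeta_b,v_{\ge\ell(b)}(x^b)\rangle. \tag{2}$$
Let $\langle\Lambda,\nabla D\rangle\in\mathbb R^N$ denote $\Lambda$ applied to the $N$ partial derivatives of $D$. Constant fields in (2) give $|\xi-\langle\Lambda,\nabla D\rangle|\le e$.

Consider all $(P,Z,\Lambda,e)$ such that $P\in\mathcal P$ and $\Lambda\in\mathcal P^*$ is the restriction of an elementary multiplier of $P$ at $Z$ with error $e$. They form a semialgebraic set $\mathcal E_{\mathcal T}$. Put
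$$\mathcal M_{\mathcal T}=\{(P,Z,\Lambda):(P,Z,\Lambda,0)\in\operatorname{cl}\mathcal E_{\mathcal T}\}.$$
This set is closed, semialgebraic, conic in $\Lambda$, and independent of $D$.

Let $\Pi_ZD\in\mathcal P$ be the Kergin polynomial for the list containing each node twice, padded with copies of $x^o$ to length $2K$. The *multiplier cone* is
$$M(D,Z)=\{\Lambda:(\Pi_ZD,Z,\Lambda)\in\mathcal M_{\mathcal T}\}.$$
The norm $|\Lambda|$ always means the norm in $\mathcal P^*$.

**Lemma 3.1** Let the nodes of $Z$ lie in $\operatorname{int}Q$.

(a) $\Lambda\in M(D,Z)$ if and only if there are $D^k\to D$ in $C^r(Q)$, $Z^k\to Z$, and elementary multipliers $\Lambda^k$ of $D^k$ at $Z^k$ with $e^k\to0$ and $\Lambda^k\to\Lambda$ in $\mathcal P^*$.

(b) Such a $\Lambda$ extends canonically to a distribution of order at most $K-1$ supported on the nodes. We have $\langle\Lambda^k,\psi^k\rangle\to\langle\Lambda,\psi\rangle$ whenever $\psi^k\to\psi$ in $C^{K-1}(Q)$, and
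$$\xi^k\to\langle\Lambda,\nabla D\rangle=\langle\Lambda,\nabla\Pi_ZD\rangle .$$

(c) Membership in $M(D,Z)$ is a semialgebraic condition on $Z$, $\Lambda$, and the derivatives of $D$ of order at most $r$ at the nodes.

*Proof.* (a) An elementary multiplier uses only values and first derivatives at the nodes. Given $D^k$, take $P^k=\Pi_{Z^k}D^k\to\Pi_ZD$. Conversely, given $P^k\to\Pi_ZD$, take $D^k=D+P^k-\Pi_{Z^k}D$.

(b) Let $\Pi^1_Z$ be Kergin interpolation with each node listed once. An elementary multiplier with nodes in $Q$ satisfies
$$\langle\Lambda,\psi\rangle=\langle\Lambda,\Pi^1_Z\psi\rangle,\qquad |\langle\Lambda,\psi\rangle|\le c_0|\Lambda|\,\|\psi\|_{K-1}, \tag{3}$$
with a fixed constant $c_0$. Therefore $\langle\Lambda^k,\psi^k\rangle\to\langle\Lambda,\Pi_Z^1\psi\rangle$. This defines the extension, which vanishes on functions that vanish near the nodes.

Two such sequences with the same limit in $\mathcal P^*$ give the same distribution: interpolate a smooth $\psi$ at the nodes of both, which number at most $2K$. The last assertion follows from (2) and the identity $\langle\Lambda^k,\nabla D\rangle=\langle\Lambda^k,\nabla\Pi_{Z^k}D\rangle$.

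(c) Suppose $\tilde D-D$ vanishes to order $r$ at the nodes. Take standard cutoffs $\chi_k$ around these points, at scales $\rho_k\to0$, equal to 1 near the nodes of $Z^k$. Taylor's formula gives $\|\chi_k(D-\tilde D)\|_r\to0$. The maps
$$\tilde D+\chi_k(D-\tilde D)+(D^k-D)$$
tend to $\tilde D$ and equal $D^k$ near the nodes of $Z^k$. By (a) and symmetry, $M(D,Z)=M(\tilde D,Z)$.

We can choose $\tilde D$ to be a polynomial of degree at most $K(r+1)$. Then $\Pi_Z\tilde D$ is polynomial in $(Z,\tilde D)$, and quantifier elimination finishes the proof. □

We next construct paths that remain in the inducible set. For a compact set $G\subset\mathbb R^d\times\mathbb R^d$, write $G(x)=\{\xi:(x,\xi)\in G\}$. A *$G$-path* is a $C^1$ path on a compact interval such that
$$\langle\xi,\dot x(t)\rangle\le1\quad\text{for all $t$ and all }\xi\in G(x(t)).$$
Given increasing compact sets $G_m$, a path is *admissible* if it is a uniform limit of $G_{m_k}$-paths with $m_k\to\infty$. The sequence *guards* a set $A$ if every admissible path starting in $A$ stays in $A$.

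The union of two guards guards the intersection of the two sets. Multiplying all fibers by a positive constant preserves a guard, by a change of time.

A guard of $A$ can also be *localized* by deleting its fibers where $d(x,A)>\varepsilon$. Indeed, suppose a path admissible for the smaller sets starts in $A$ and stays in $A$ before time $s$. Its distance from $A$ remains below $\varepsilon$ up to and slightly beyond $s$. On that interval it is admissible for the original guard, so it stays in $A$.

**Lemma 3.2** Let $B\subset(\mathbb R^d\times\mathbb R^{d'})^2$ be compact, and define the compact set
$$B^\flat=\Big\{\Big(x,\frac{2\xi}{1+|\zeta|}\Big):(\xi,\zeta)\in\operatorname{co}B(x,z)\text{ for some }z\Big\}.$$
Every $B^\flat$-path $x(\cdot)$ lifts to a $B$-path $(x(\cdot),z(\cdot))$ with $|\dot z|\le1$. The value of $z$ at either one of the endpoints can be prescribed.

*Proof.* Fix $(t,z)$. Every $(\xi,\zeta)\in\operatorname{co}B(x(t),z)$ satisfies $\langle\xi,\dot x(t)\rangle-|\zeta|/2\le1/2$. The minimax theorem gives a vector $w$ with $|w|\le1/2$ such that
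$$\langle\xi,\dot x(t)\rangle+\langle\zeta,w\rangle\le1/2\quad\text{on }B(x(t),z).$$
For an empty fiber, take $w=0$. By compactness of $B$, the same $w$ gives the bound 1 at all nearby $(t,z)$. A partition of unity yields a bounded continuous field $w(t,z)$ satisfying that bound. Solve $\dot z=w(t,z)$ by Peano's theorem. □

The next two lemmas need $D$ only to be $C^1$. In place of (H2), they use only that $S$ is open and closed in $\{x:g_i(x)\le0,\ i\in I_p\}$.

Fix $\varepsilon>0$. Temporarily allow the root to have any level $j$, and vertices to have any finite number of children. Let $\Gamma_j(x)$ be the set of outputs of such elementary multipliers with $x^o=x$, error at most 1, and
$$d(x^b,C_{\ell(b)})\le\varepsilon,\qquad h_b\ge-\varepsilon\qquad(b\ne o). \tag{4}$$
Scaling weights and joining trees at their roots shows that $\Gamma_j(x)$ is convex. Also $0\in\Gamma_j(x)$, and $\Gamma_j(x)\subset\Gamma_{j-1}(x)$ for $j\ge2$.

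**Lemma 3.3**

(a) Each element of $\Gamma_j(x)$ is obtained with at most $N$ children per vertex.

(b) Each $C_j$ has a guard with $G_m(x)\subset\Gamma_j(x)$, and with $G_m(x)=\emptyset$ when $d(x,C_j)>\varepsilon$.

*Proof.* (a) Suppose $a$ has more than $N$ children. The branch of a child $b$ consists of $\lambda_b$ and all weights at $b$ and its descendants. Its contribution to $\sum_c\langle\eta_c,D(x^c)\rangle$ depends only on $x^a$ and on the variables of that branch. Let $\xi_b\in\mathbb R^N$ be the gradient of this contribution in $x^a$, and $e_b\ge0$ the branch's share of the error.

Choose a nontrivial relation $\sum\alpha_b\xi_b=0$. Its sign can be chosen so that $\sum\alpha_be_b\ge0$ and $\max\alpha_b>0$. Multiply the weights of branch $b$ by $1-\alpha_b/\max\alpha$. The output and the residuals $\zeta_c$ outside these branches are unchanged. The error does not increase, and one branch can be deleted. Repeat as needed.

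(b) We use the following form of Gronwall's inequality.

$(*)$ Suppose Lipschitz functions $u_k$ tend uniformly to $u$ on $[t_0,T]$, with $u>0$ on $(t_0,T]$. Suppose that for each $s>t_0$ we have $u_k'\le u_k$ almost everywhere on $[s,T]$ for large $k$. Then $u(T)\le \exp(T-s)\,u(s)$, and hence $u(t_0)>0$.

For a constraint $g_i$, take the sets
$$\big\{(x,\nabla D(x)^\top w/g_i(x)):|x|\le m,\ g_i(x)\ge1/m,\ w\in\partial\gamma_i(D(x))\big\}. \tag{5}$$
By the chain rule and $(*)$, they guard $\{g_i\le0\}$. Their fibers consist of outputs of one-vertex trees with error 1. Unions and localization prove (b) for $j=p$.

Suppose $(G_m)$ has been constructed for $C_j$, where $j\ge2$. Put
$$L(x,z)=(x_{<j},z),\qquad h(x,z)=f_j(x)-f_j(L(x,z)).$$
Let $B_m$ consist of the pairs $((x,z),\omega)$ with $|(x,z)|\le m$ that satisfy one of the following conditions, where $y=L(x,z)$:

$(\alpha)$ $h\ge-\varepsilon$ and $\omega\in-L^\top G_m(y)$.

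$(\beta)$ $h\ge1/m$, $d(y,C_j)\le\varepsilon$, and
$$\omega=\frac{(\nabla D(x)^\top u,0)-L^\top\nabla D(y)^\top u'}{h},\qquad u\in\partial\varphi_j(D(x)),\ u'\in\partial\varphi_j(D(y)).$$

These sets are compact and increasing.

*We first show that $B_m^\flat(x)\subset2\Gamma_{j-1}(x)$.* An element $(\xi,\zeta)$ of $\operatorname{co}B_m(x,z)$ has the form $-\theta L^\top\xi'+(1-\theta)\omega$. Here $\theta\in[0,1]$, $\xi'\in\Gamma_j(y)$, and $\omega$ is of type $(\beta)$ if $\theta<1$.

Multiply the weights of a tree for $\xi'$ by $\theta$, and attach its root as a child $b$ of a new root $x$. This reverses all its signs. Put $\lambda_b=(1-\theta)/h$, or $\lambda_b=0$ if $\theta=1$. The new tree satisfies (4). It has output $\xi$, residual $\zeta_b=\zeta$, and error at most $1+|\zeta|$. Dividing its weights by $1+|\zeta|$ proves the inclusion.

*We next show that $(G_m\cup B_m^\flat)$ guards $R_j$.* Let $x(\cdot)$ be admissible on $[0,T]$, with $x(0)\in R_j$. It stays in $C_j$. If $x(T)\notin R_j$, there is $z_T$ with $L(x(T),z_T)\in C_j$ and $h(x(T),z_T)>0$.

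Lift the approximating paths $x_k$ by Lemma 3.2, with $z_k(T)=z_T$. A subsequence of the $z_k$ converges uniformly to a path $z$. Let $t_0$ be the smallest time such that $h(x(t),z(t))>0$ on $(t_0,T]$.

For large $k$, condition $(\alpha)$ applies throughout $[t_0,T]$. It says that $L(x_k,z_k)$, traversed backward, is a $G_{m_k}$-path. Hence $L(x(t),z(t))\in C_j$ on $[t_0,T]$.

Consequently $(\beta)$ applies on each $[s,T]$, $s>t_0$, for large $k$. By $(*)$, $h(x(t_0),z(t_0))>0$. Thus $t_0=0$, and $z(0)$ is a feasible deviation with positive gain. This contradicts $x(0)\in R_j$.

Finally, add the sets (5) for $i\in I_{j-1}$, halve all fibers, and localize. This gives the required guard of $C_{j-1}$. □

**Lemma 3.4** Let $\bar x$ be a local solution and $\varepsilon>0$. There is an elementary multiplier satisfying (4) and
$$|x^o-\bar x|\le\varepsilon,\qquad e\le\varepsilon,\qquad d(-\xi,\partial f_1(x^o))\le\varepsilon.$$

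*Proof.* Let $(G_m)$ be the guard of $C_1$ from Lemma 3.3. Choose a closed ball $U$ about $\bar x$, of radius $\rho\le\varepsilon$, such that $f_1\ge f_1(\bar x)$ on $C_1\cap U$. Let $c>0$ bound $\partial f_1$ on $U$.

Suppose the assertion fails. For every $m$ and $x\in U$, the compact convex set
$$\partial f_1(x)+\varepsilon\operatorname{co}(G_m(x)\cup\{0\})$$
is then at distance greater than $\varepsilon$ from zero. Separation and a partition of unity give a continuous field $v_m$ on $U$, with $|v_m|\le1$, such that
$$\langle u+\varepsilon\xi,v_m(x)\rangle<-\varepsilon\qquad(u\in\partial f_1(x),\ \xi\in G_m(x)\cup\{0\}).$$
In particular, $\langle u,v_m\rangle<-\varepsilon$ and $\langle\xi,v_m\rangle\le c/\varepsilon$.

Take $x^*\in C_1$ within $\rho/2$ of $\bar x$, and follow $v_m$ from $x^*$ for time $\rho/2$. A subsequence of these paths converges. The limit is admissible for the guard with fibers $(\varepsilon/c)G_m(x)$. It therefore ends at a point of $C_1\cap U$ where $f_1\le f_1(x^*)-\varepsilon\rho/2$. This is impossible for $x^*$ close enough to $\bar x$. □

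### 3.1 General Case

**Theorem 3.1** Assume (H1)–(H2), and let $\bar x$ be a local solution of (MLPP). There exist $\lambda^0\in\{0,1\}$, a tree, a configuration $Z$ with $x^o=\bar x$, and $\Lambda\in M(D,Z)$ with the following properties.

(i) *Lagrangian condition:*
$$0\in\lambda^0\partial f_1(\bar x)+\langle\Lambda,\nabla D\rangle .$$

(ii) *Support condition:* $x^b\in\operatorname{cl}C_{\ell(b)}$ and $h_b\ge0$ for every $b\ne o$.

(iii) *Nontriviality condition:* $\lambda^0+|\Lambda|>0$.

The sign and complementarity conditions are contained in $\Lambda\in M(D,Z)$. By Lemma 3.1, this membership and (i) involve only derivatives at no more than $K$ points. If $p=2$ and $\bar x\in C_1$, condition (ii) says that every node is an optimal response to $\bar x_1$.

*Proof.* Apply Lemma 3.4 with $\varepsilon=1/k$. Along a subsequence, the tree is fixed and $Z^k\to Z$, because $S$ is compact. The limit satisfies (ii), so its nodes lie in $S\subset\operatorname{int}Q$.

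Multiply the weights by $\lambda^0_k=(1+|\Lambda^k|)^{-1}\le1$. The errors still tend to zero. Along a further subsequence,
$$(\lambda^0_k,\lambda^0_k\Lambda^k)\to(\lambda^0,\Lambda),\qquad\lambda^0+|\Lambda|=1 .$$
Lemma 3.1 gives $\Lambda\in M(D,Z)$ and $\lambda_k^0\xi^k\to\langle\Lambda,\nabla D\rangle$. Since $\partial f_1$ is locally bounded and has a closed graph, (i) follows. If $\lambda^0>0$, divide by it. □

**Multiplier Sets.** We call $D$ *normal* if, for every tree and every $Z$ with nodes in $S$,
$$\Lambda\in M(D,Z),\quad\langle\Lambda,\nabla D\rangle=0\quad\Longrightarrow\quad\Lambda=0 .$$
We call $(x,\Lambda)$ a *stationary pair* if $\Lambda\in M(D,Z)$ for some such $Z$ with $x^o=x$, and $0\in\partial f_1(x)+\langle\Lambda,\nabla D\rangle$. Neither definition involves a value function. For normal $D$, every local solution belongs to a stationary pair.

### 3.2 Differentiable Case

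Suppose that $f_1$ is $C^1$, that the other data are $C^r$, and that $D=(f_2,\dots,f_p,(g_i))$. Write $\Lambda_{f_j}$ and $\Lambda_{g_i}$ for the components of $\Lambda$.

**Theorem 3.2** In this case the multiplier of Theorem 3.1 satisfies
$$\lambda^0\nabla f_1(\bar x)\cdot v(\bar x)+\sum_{j\ge2}\langle\Lambda_{f_j},\nabla f_j\cdot v\rangle+\sum_i\langle\Lambda_{g_i},\nabla g_i\cdot v\rangle=0$$
for every smooth triangular field $v$. It also satisfies
$$g_i\Lambda_{g_i}=0,\qquad\langle\Lambda_{f_j},\psi(x_{<j},f_j)\rangle=0\quad\text{for every smooth }\psi.$$
If the nodes are distinct, $\Lambda$ is an elementary multiplier with zero error.

*Proof.* Take a sequence as in Lemma 3.1(a). The first identity is the limit of (2), combined with (i). For smooth test functions, the quantities $\langle\Lambda^k_{g_i},\psi g_i^k\rangle$ and $\langle\Lambda^k_{f_j},\psi(x_{<j},f_j^k)\rangle$ are $O(e^k)$. This gives the other two identities.

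If the nodes are distinct, testing against cutoffs shows that every $\eta_a^k$ converges. Each weight is, up to sign, a component of some $\eta^k_a$. Hence the weights converge. □

For $p=2$ and distinct nodes, we recover a Lagrangian system of the kind in Section 4 of Ref. 1. The degenerate multiplier described in the Introduction corresponds to a child placed at the root, with the same follower constraint weights. Its two masses cancel, so (iii) excludes it when $\lambda^0=0$.

**Example 3.1** Let $p=2$, with variables $(x,y)$ and objectives $F=f_1$, $f=f_2$. Suppose that at a local solution no constraint is active, $\bar y$ is the unique optimal response to $\bar x$, and $\nabla^2_{yy}f(\bar x,\bar y)$ is positive definite. By (ii), all nodes equal $(\bar x,\bar y)$.

Take a sequence from Lemma 3.1(a), with roots $(x^k,y^k)$. Let $s^k$ be the minimizer of $f^k(x^k,\cdot)$ near $\bar y$. Since $e^k\to0$, the constraint weights tend to zero and $\lambda_b^k|z^{b,k}-s^k|\to0$. Thus
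$$\langle\Lambda^k_f,\psi\rangle=\Big(\sum_b\lambda^k_b\Big)\big(\psi(x^k,y^k)-\psi(x^k,s^k)\big)+o(1).$$
Linear test functions show that $(\sum_b\lambda_b^k)(y^k-s^k)$ has a limit $w$. Hence $\langle\Lambda_f,\psi\rangle=w\cdot\nabla_y\psi(\bar x,\bar y)$, and (i) becomes
$$\lambda^0\nabla F+\nabla(w\cdot\nabla_yf)=0.$$
If $\lambda^0=0$, then $w=0$, contrary to (iii). We obtain the classical adjoint equation. The rule of Ref. 1 admits $\lambda^0=1$ here only if $\nabla_yF(\bar x,\bar y)=0$.

**Example 3.2** Consider three levels with scalar variables, in a large ball $Q$:

- Level 1 minimizes $x_2-x_1$ subject to $0\le x_1\le2$.
- Level 2 minimizes $-x_2$ subject to $-1\le x_2\le x_1$ and $x_3\ge1$.
- Level 3 minimizes $x_3$ subject to $\pm x_2\le x_3$ and $|x|^2\le100$.

Then
$$C_1=\{(t,-1,1):0\le t<1\}\cup\{(t,t,t):1\le t\le2\}.$$
The function $V_2$ jumps at 1. The infimum $-2$ is not attained, and is approached at $\bar x=(1,-1,1)$.

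Take the chain $o,b,c$ with levels $1,2,3$ and $x^b=x^c=(1,1,1)$. Put $\lambda_c=1$. Give weight 1 to the constraint $-1-x_2$ at $o$, to $x_2-x_1$ and $1-x_3$ at $b$, and to $x_2-x_3$ at $c$. All other weights are zero. The Lagrangian (1) equals $x_1^o-x_2^o-2$. The error is zero, and (i)–(iii) hold with $\lambda^0=1$.

## 4 Normality and Finiteness for Generic Problems

**Lemma 4.1** On every semialgebraic $C^\infty$ manifold contained in $\mathcal M_{\mathcal T}$,
$$\langle\Lambda,dP\rangle+\langle\xi,dx^o\rangle=0,\qquad\text{where }\xi=\langle\Lambda,\nabla P\rangle .$$

*Proof.* Otherwise the manifold contains a bounded semialgebraic $C^1$ arc $(P(s),Z(s),\Lambda(s))$ along which this form never vanishes. For $0<t<1$, choose semialgebraically in $(s,t)$ an elementary multiplier with error at most $t$ whose triple $(P,Z,\Lambda)$ is within $t$ of the arc at $s$.

The coordinates of $P$ and $Z$, the values $g_i(x^a)$ and $h_b$, and the selected generalized gradients are bounded. Apply Proposition 2.2(b) to them. After replacing $t$ by $t^n$ and shrinking the domain, they are analytic across $t=0$.

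Each $g_i(x^a)$ and each $h_b$ is then either identically zero or of the form $t^ku(s,t)$, where $u(\cdot,0)\not\equiv0$. Fix $s$ at which none of these leading coefficients vanishes. As $t\downarrow0$,
$$\partial_s[g_i(x^a)]=O(|g_i(x^a)|),\qquad\partial_sh_b=O(|h_b|).$$

For the selected generalized gradients, the chain rule of Proposition 2.2(c) holds for each $t>0$ and almost every $s$. By continuity it holds everywhere. Multiplying by the weights and summing gives
$$\sum_{a,i}\sigma_a\mu_{a,i}\,\partial_s[g_i(x^a)]+\sum_b\sigma_{b^-}\lambda_b\,\partial_sh_b
=\langle\Lambda,\partial_sP\rangle+\langle\xi,\partial_sx^o\rangle+\sum_b\langle\zeta_b,\partial_sz^b\rangle .$$
The left side and the last sum are $O(e)$, so they tend to zero. The two remaining terms tend to the value of the form on the arc. This is a contradiction. □

**Theorem 4.1** Assume (H1)–(H2), with $D$ and $f_1$ of class $C^\infty$. For almost every $(\pi,c)\in\mathcal P\times\mathbb R^N$ such that $D+\pi$ satisfies (H2), the problem with inner map $D+\pi$ and leader's objective $f_1+\langle c,\cdot\rangle$ has the following properties.

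(a) $D+\pi$ is normal.

(b) There are finitely many stationary pairs, and distinct pairs give distinct values of the leader's objective.

In particular, there are finitely many local solutions. Each satisfies Theorem 3.1 with $\lambda^0=1$ and exactly one $\Lambda$.

*Proof.* Fix a tree. Differentiate $(\Pi_ZD)(x^a)=D(x^a)$ with respect to $Z$. The first derivatives of $\Pi_ZD$ and $D$ agree at $x^a$. Hence each partial derivative of $Z\mapsto\Pi_ZD$ is a polynomial vanishing at all nodes.

Elementary multipliers at $Z$ annihilate these polynomials. By continuity, so does $\Lambda$ whenever $(P,Z,\Lambda)\in\mathcal M_{\mathcal T}$. For the smooth map $\pi=P-\Pi_ZD$, Lemma 4.1 therefore gives
$$\langle\Lambda,d\pi\rangle+\langle\xi,dx^o\rangle=0 \tag{6}$$
on every semialgebraic smooth manifold in $\mathcal M_{\mathcal T}$. Note also that $P=\Pi_Z(D+\pi)$.

(a) Stratify the subset of $\mathcal M_{\mathcal T}$ where $\xi=0$ and $\Lambda\ne0$. By (6), the map $\pi$ is nowhere a submersion on any stratum. Its image has measure zero by Sard's theorem. Outside the union of these images over all trees, $D+\pi$ is normal.

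(b) Take a Whitney stratification of $\mathcal M_{\mathcal T}$, and define
$$\Phi(P,Z,\Lambda)=(\pi,c)=\big(P-\Pi_ZD,\ -\nabla f_1(x^o)-\xi\big),\qquad w=f_1(x^o)+\langle c,x^o\rangle .$$
The stationary pairs of the perturbed problem are the values of $(x^o,\Lambda)$ on a part of the fiber $\mathcal M_{\mathcal T}\cap\Phi^{-1}(\pi,c)$, as $\mathcal T$ varies. This part consists of the points whose nodes lie in the perturbed set $S$.

By (6), on each stratum
$$dw=\langle\Lambda,d\pi\rangle+\langle x^o,dc\rangle .$$
Near a point where $\Phi$ is a submersion on its stratum, it follows that $w=\omega\circ\Phi$ for a smooth function $\omega$, and
$$(\Lambda,x^o)=\nabla\omega(\pi,c). \tag{7}$$
Countably many functions $\omega_k$, defined on open sets, account for all such points and all trees.

Discard the parameters excluded in (a) and the critical values of $\Phi$ on all strata. Also discard the sets $\{\omega_k=\omega_l,\ \nabla\omega_k\ne\nabla\omega_l\}$, which are hypersurfaces or empty. The discarded set has measure zero.

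Fix a remaining $(\pi,c)$. By (7), stationary pairs with the same objective value coincide. Moreover, the continuous map $(x^o,\Lambda)$ takes countably many values on the fiber. The fiber is locally connected by Proposition 2.2(a), so this map is locally constant.

It remains to show that the part of the fiber with nodes in $S$ is compact. It is closed, and $Z$, $P$ and $\xi$ are bounded on it. If $|\Lambda^k|\to\infty$ there, a limit of $\Lambda^k/|\Lambda^k|$ would be a nonzero multiplier with $\xi=0$, contrary to (a). A locally constant map on a compact set has finitely many values. This proves (b), and Theorem 3.1 gives the last assertion. □

## 5 Differentiability of the Optimal Value

Keep $f_1$ and the outer functions fixed. Write $S(D)$ and $C_1(D)$ for the sets of Definition 1.1, and $W(D)=\inf_{C_1(D)}f_1$.

**Theorem 5.1** Assume (H1)–(H2).

(a) Among the $C^r$ maps satisfying (H2), the normal maps form an open dense set for $\|\cdot\|_r$.

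(b) Let $D$ be normal. There are $\kappa>0$ and a $\|\cdot\|_r$-neighborhood of $D$ such that any two maps $D_0,D_1$ in it satisfy
$$d(x,C_1(D_1))\le\kappa\|D_1-D_0\|_{K-1}\quad\text{for all }x\in C_1(D_0).$$

(c) Suppose in addition that $f_1$ is $C^1$, that $C_1(D)\ne\emptyset$, and that only one stationary pair $(\bar x,\bar\Lambda)$ has $f_1(\bar x)=W(D)$. Then for every $C^r$ map $\Delta$,
$$\frac{d}{dt}W(D+t\Delta)\Big|_{t=0}=\langle\bar\Lambda,\Delta\rangle .$$

The hypotheses of (c) hold for the generic problems of Theorem 4.1 whenever they are feasible.

*Proof.* Let $D$ be normal. We claim that there are $c_1,\delta>0$ such that
$$|\Lambda|\le c_1(|\xi|+e) \tag{8}$$
for every elementary multiplier of a map $\tilde D$ with $\|\tilde D-D\|_r<\delta$ whose nodes are within $\delta$ of $S(D)$. Otherwise, normalize a sequence of counterexamples by $|\Lambda^k|=1$. Lemma 3.1 then produces a multiplier contradicting normality. Decrease $\delta$ so that the $\delta$-neighborhood of $S(D)$ lies in $\operatorname{int}Q$.

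(a) For $\tilde D$ close to $D$, the set $S(\tilde D)$ lies within $\delta/2$ of $S(D)$. Passing to the limit in (8) shows that $\tilde D$ is normal. Density follows from smooth approximation and the proof of Theorem 4.1(a), which does not involve $f_1$.

(b) Put $\Delta=D_1-D_0$; we may assume $\|\Delta\|_{K-1}>0$. Choose a smooth function $\chi:\mathbb R\to[-2,2]$ with $\chi(t)=t$ on $[-1,1]$, and set $D_t=D_0+\chi(t)\Delta$. If $D_0,D_1$ are close enough to $D$, then for all $t$ we have $\|D_t-D\|_r<\delta$ and $S(D_t)$ lies within $\delta/2$ of $S(D)$.

Regard $t$ as an additional variable of the leader. Lemmas 3.3 and 3.4 apply to this problem in dimension $N+1$. Its inducible set is
$$A=\{(t,x):x\in C_1(D_t)\}.$$
For $|t|\le1$, an elementary multiplier of this problem is an elementary multiplier $\Lambda$ of $D_t$, with the same error and with output $(\langle\Lambda,\Delta\rangle,\xi)$. Lemma 3.3(a) gives at most $N+1$ children per vertex, as Definition 3.1 requires.

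Let $(G_m)$ be the guard of $A$ from Lemma 3.3, with $\varepsilon<\delta/2$. By (3) and (8), every $(\tau,\xi)\in\operatorname{co}G_m(t,x)$ with $0\le t\le1$ satisfies
$$|\tau|\le c_0c_1\|\Delta\|_{K-1}(1+|\xi|).$$
Put $T=2c_0c_1\|\Delta\|_{K-1}$. The path $t(s)=s/T$ on $[0,T]$ is a $G_m^\flat$-path for every $m$. Lift it by Lemma 3.2, starting from $x\in C_1(D_0)$, and take a convergent subsequence of the lifts. The limit stays in $A$. It ends at a point of $C_1(D_1)$ within distance $T$ of $x$.

(c) By scaling, assume that $\Delta$ is small. Use the preceding family with $D_0=D$ and $D_1=D+\Delta$. By (b), $w(t)=W(D_t)$ is Lipschitz near zero.

Let $t_k\to0$ be points of differentiability of $w$, and let $x^k$ minimize $f_1$ on $\operatorname{cl}C_1(D_{t_k})$. Then $(t_k,x^k)$ is a local solution on $A$ for the objective
$$f_1(x)-w'(t_k)(t-t_k)+|t-t_k|/k .$$
Apply Lemma 3.4 with $\varepsilon=1/k$. We obtain elementary multipliers $\Lambda^k$ of maps tending to $D$, with errors tending to zero, roots within $1/k$ of $x^k$, and
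$$|\langle\Lambda^k,\Delta\rangle-w'(t_k)|\le2/k,\qquad\xi^k+\nabla f_1(x^k)\to0 .$$
Their nodes accumulate in $S(D)$, and $|\Lambda^k|$ is bounded by (8).

By Lemma 3.1, every cluster point of $(x^k,\Lambda^k)$ is a stationary pair of value $W(D)$. It must be $(\bar x,\bar\Lambda)$. Hence $w'(t_k)\to\langle\bar\Lambda,\Delta\rangle$ for every such sequence $t_k$. Since $w$ is the integral of its derivative, the assertion follows. □
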